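# An isoperimetric formula for the worst-case error of simulated annealing on graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study random scan Metropolis annealing for Markov random fields on graphs of bounded degree. The spins are finite or real vectors and the pair interactions take values in $[0,1]$; for real spins we impose regularity and tail conditions. We show that, as $t\to\infty$, the worst-case error per site after $t$ updates per site is given by a fractional isoperimetric profile of the graph at volumes of order $\log t$, and that no adaptive choice of temperatures does better. The worst case ranges over all fixed spin dimensions and regularity constants. The formula is exact in the linear time limit and whenever $t$ is at least a power of the number of sites, and it always holds within a factor of three. In particular, annealing is a linear time approximation scheme exactly on hyperfinite classes of graphs. It is a polynomial time approximation scheme exactly on the classes that can be cut, by deleting few edges, into pieces of logarithmic size.

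*Keywords:* Simulated annealing; Markov random field; Foster–Lyapunov; isoperimetric profile; hyperfinite graph; metastability

*AMS Subject Classification:* Primary 60J20; Secondary 60K35, 65C40, 68W25

## 1. Introduction

The classical convergence theorems for simulated annealing concern one fixed function. Hajek [9] found the exact cooling condition on a finite set. Andrieu, Breyer and Doucet [2] used drift and minorization conditions to treat noncompact spaces, and in particular the Metropolis algorithm that updates one real coordinate at a time. Their motivation was maximum *a posteriori* estimation in signal and image processing, where the number of variables is very large. Their minorization constants deteriorate with that number, as does the cooling constant in [8], and they leave aside the search for the fastest schedule.

In this paper we ask what the best schedule achieves in a given time when the number of variables is arbitrary. For bounded pair interactions, the worst-case answer is a geometric quantity of the dependency graph.

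Let $G$ be a graph with $k$ sites and degrees at most $\Delta$, where $\Delta\ge1$ is fixed throughout. Let $S$ be either $\mathbb R$ or a finite set with at least two elements. Each site $v$ carries a spin $x_v\in S^r$, so a configuration $x$ has $rk$ coordinates $x_a$. We wish to maximize the density $\pi\propto e^{-U}$, where

$$U(x)=\sum_v u_v(x_v)+\sum_{\text{edges } vv'}u_{vv'}(x_v,x_{v'}).$$

At step $i$ the chain $X^{(i)}$ selects a coordinate uniformly and proposes a new value for it. For finite $S$, this value and the initial coordinates are independent and uniform. For $S=\mathbb R$, the proposal adds an increment with density $q$, and the initial coordinates are independent with density $q$. We take $q$ symmetric, bounded, bounded below near the origin, and with a finite exponential moment. The proposed configuration $y$ is accepted with probability

$$\min\{1,\exp(-\gamma_i[U(y)-U(X^{(i)})])\}.\tag{1}$$

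For $S=\mathbb R$ this is the algorithm of [2, Section 3.3].

We say that $U$ is *of class* $(r,K)$, where $K\geq1$, if it satisfies the following assumptions. Here $|\cdot|$ is the $\ell^1$ norm.

**Assumption 1.** (Bounded interactions.) *The potentials are measurable and $0\le u_{vv'}\le1$. If $S$ is finite, then $0\le u_v\le K$. If $S=\mathbb R$, then $|y|/K\le u_v(y)\le K(1+|y|)^K$.*

The bound on the interactions fixes the unit of energy. The other two assumptions apply only when $S=\mathbb R$. They concern $U$ as a function of one coordinate $s$, with the others held at arbitrary values.

**Assumption 2.** (Regularity.) *The energy $U$ is continuous, and is $K$-Lipschitz in $s\in[-K-1,K+1]$.*

**Assumption 3.** (Tail condition.) *The function $U-|s|/K$ is nondecreasing in $s$ on $[K,\infty)$ and nonincreasing on $(-\infty,-K]$.*

Assumption 3 will give a Foster–Lyapunov condition for each coordinate. No convexity is required. For instance, a Gaussian likelihood with bounded data and a truncated quadratic prior is covered, after normalization.

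Our lower bounds allow much more than (1). A *rule* is any way of deciding whether to accept the proposal, using $U$, the past, the proposal itself and independent randomness, which accepts whenever the energy does not increase. Adaptive, nonmonotone and site-dependent temperatures all give rules. For integers $t\geq1$, the *worst-case error* is

$$\mathcal R_{r,K}(G,t):=\sup_{U\text{ of class }(r,K)}\ \inf_{\text{rules}}\ \frac1k\,\mathrm E\Big[\min_{i\le kt}U(X^{(i)})-\min U\Big].$$

For a set $B$ of sites, let $\partial B$ be the set of edges with exactly one end in $B$. Define the *fractional isoperimetric profile*

$$\psi_G(b):=\frac1k\min\Big\{\sum_Bp_B|\partial B|\ :\ p_B\ge0,\ \sum_{B\ni v}p_B=1\text{ for every }v\Big\},\tag{2}$$

where $B$ runs over the nonempty sets of at most $b$ sites. It is nonincreasing in $b$ and at most $\Delta$. On a vertex-transitive graph it equals $\min_{|B|\le b}|\partial B|/|B|$.

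Our main result, Theorem 3, concerns any sequence of graphs $G_j$, with $k_j$ sites and degrees at most $\Delta$, and any times $t_j\to\infty$. If $\log k_j=O(\log t_j)$, then

$$\sup_{r,K}\ \limsup_{j}\ \mathcal R_{r,K}(G_j,t_j)=\lim_{c\downarrow0}\ \limsup_j\ \psi_{G_j}(\lceil c\log t_j\rceil).\tag{3}$$

Without the restriction on $k_j$, the two sides agree within a factor of three. Thus annealing is asymptotically optimal on every class $(r,K)$ if and only if the deletion of $o(k_j)$ edges can break $G_j$ into pieces of size $o(\log t_j)$. Corollaries 1 and 2 give exact formulae for linear and polynomial running times. The supremum over $(r,K)$ is used in the lower bounds, and we do not determine the error for an individual class.

Approximation guarantees for annealing or fixed-temperature chains are known for particular problems, including matchings [18], spanning trees [5] and independent sets [4], [14]. Chen, Mikulincer, Reichman and Wein [4] proved lower bounds against adaptive temperatures for independent sets in specially constructed graphs. Here the graph is prescribed, and the two bounds match. We know of no earlier result of this form.

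The upper bound combines known ideas. Free energy serves as a Lyapunov function in [10] and, for annealing on noncompact spaces, in [7]. The passage from small dissipation to local equilibrium is the method of [14], and block exchanges are standard in the analysis of local search [3], [17]. Fractional partitions have been used to study hyperfiniteness [15]. The main new step is the lower bound. We turn the dual solution of (2) into an energy for which small droplets of the optimal phase can always shrink by downhill moves. A space-time cluster argument, in the tradition of Peierls and Toom [19], then applies to all rules at once.

Section 2 splits the error into a boundary term and local terms, and proves the upper bound. Section 3 proves the lower bound. Section 4 combines them, and Section 5 contains examples.

## 2. An upper bound under general conditions

In this section $U$ is of class $(r,K)$, the chain uses (1), and the schedule is deterministic and nondecreasing with $\gamma_0\ge1$. We fix $\eta>0$. The constants $C,c>0$ may change from line to line and depend only on $S,q,\Delta,r,K$ and $\eta$.

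Let $x^*$ minimize $U$. When $S=\mathbb R$, Assumption 3 places its coordinates in $[-K,K]$. Let $x^B$ be obtained from $x$ by copying $x^*$ on $B$, and set $W_B(x):=U(x)-U(x^B)$.

**Proposition 1.** *If $(p_B)$ attains the minimum in (2), then for every $x$*

$$U(x)-\min U\le k\psi_G(b)+\sum_Bp_BW_B(x).$$

*Proof.* A site $v$ contributes exactly $u_v(x_v)-u_v(x_v^*)$ to $\sum_Bp_BW_B(x)$. For an edge $vv'$, let $y_{vv'}$ be the total weight of the sets that contain $v$ but not $v'$. The constraints in (2) make this symmetric in $v$ and $v'$, and

$$2\sum_{\text{edges}}y_{vv'}=k\psi_G(b).\tag{4}$$

Writing $u=u_{vv'}$, the edge contributes

$$u(x_v,x_{v'})-u(x^*_v,x^*_{v'})+y_{vv'}\big[u(x_v,x_{v'})+u(x^*_v,x^*_{v'})-u(x^*_v,x_{v'})-u(x_v,x^*_{v'})\big].$$

The bracket is at least $-2$. Summing and using (4) gives the result. ∎

We shall find a time at which the local terms $\mathrm E\,W_B$ are small on average, and show that the mean energy cannot rise much afterwards.

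### 2.1. Bounding the dissipation

Let $\pi^\gamma$ be the probability distribution proportional to $e^{-\gamma U}$. Let $P_{\gamma,a}$ be the kernel that updates coordinate $a$; it is reversible for $\pi^\gamma$. Write $f_i$ for the density of the law of $X^{(i)}$ with respect to $\pi^{\gamma_i}$, and put

$$\mathcal E_{a,i}:=\int\pi^{\gamma_i}(\mathrm dx)\,\mathrm{Var}_{P_{\gamma_i,a}(x,\cdot)}\big(\sqrt{f_i}\big).$$

**Proposition 2.** *There is a nonincreasing sequence $F_i\ge0$ such that $F_0\le Ck$ and*

$$0\le F_i-\mathrm E\,U(X^{(i)})\le Ck\,\frac{1+\log\gamma_i}{\gamma_i},\qquad\sum_a\mathcal E_{a,i}\le rk\gamma_i(F_i-F_{i+1}).$$

The proof uses two lemmas. The first is a coordinatewise version of the temperature-uniform drift condition of [2].

**Lemma 1.** *If $S=\mathbb R$, there is $\theta>0$, depending only on $q$ and $K$, such that $\mathrm E\exp(\theta|X_a^{(i)}|)\le C$ for all $a$ and $i$.*

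*Proof.* Choose $\theta<1/K$ with $\int q(w)e^{\theta|w|}\,\mathrm dw<\infty$, and let $V(x)=e^{\theta|x_a|}$. Suppose that $x_a=s\ge K$ and $\gamma\ge1$. An increment $w>0$ is accepted with probability at most $e^{-w/K}$, and an increment in $[K-s,0]$ is always accepted. Hence

$$\frac{P_{\gamma,a}V(x)}{V(x)}-1\le\int_0^\infty q(w)(1-e^{-\theta w})e^{(\theta-1/K)w}\,\mathrm dw-\int_0^{s-K}q(w)(1-e^{-\theta w})\,\mathrm dw+\int_{s-K}^\infty q(w)e^{\theta w}\,\mathrm dw.$$

The right-hand side has a negative limit as $s\to\infty$. Negative $s$ is treated in the same way, and $P_{\gamma,a}V\le CV$ everywhere. Thus $P_{\gamma,a}V\le\lambda V+C$ for some $\lambda<1$ depending only on $q$ and $K$. Updates of other coordinates leave $V$ unchanged, so

$$\mathrm EV(X^{(i+1)})\le\Big(1-\frac{1-\lambda}{rk}\Big)\mathrm EV(X^{(i)})+\frac C{rk}.$$

The claim follows by induction. ∎

Let $\mathcal H_i$ be the entropy of $X^{(i)}$ with respect to Lebesgue or counting measure.

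**Lemma 2.** *We have $-Ck(1+\log\gamma_i)\le\mathcal H_i\le Ck$.*

*Proof.* This is immediate for finite $S$, so let $S=\mathbb R$. Comparison with a product of Laplace densities gives $\mathcal H_i\le\mathrm E|X^{(i)}|+rk\log2$, and Lemma 1 gives the upper bound.

Every update before time $i$ is accepted with conditional probability at least $c/\gamma_i$. If $|x_a|\le K+\frac12$, this follows from Assumption 2, using increments of size at most $1/(2\gamma_i)$. Otherwise all inward increments of size at most $\frac12$ are accepted.

Condition on the sequence of selected coordinates; this cannot increase the entropy on average. Let $T_a$ be the number of rejections at $a$ since its last acceptance, or since time $0$ if there has been none. Then $\mathrm P(T_a\ge j)\le(1-c/\gamma_i)^j$. The mean of $T_a$ is therefore at most $\gamma_i/c$, and its Shannon entropy is at most $1+\log(1+\gamma_i/c)$.

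On the event that $T=(T_a)$ takes a specified value, each $X_a^{(i)}$ equals either its initial value or the proposal made at a specified step. These steps are distinct. By successive conditioning, the specified variables have joint density at most $\|q\|_\infty^{rk}$. So $(X^{(i)},T)$ has density at most $\|q\|_\infty^{rk}$ with respect to the product of Lebesgue and counting measures, and its entropy is at least $-rk\log\|q\|_\infty$. Subtracting the entropies of the $T_a$ gives the lower bound. ∎

*Proof of Proposition 2.* Fix $C_1$ such that $\mathcal H_i\le C_1k$ for all $i$, and set

$$F_i:=\mathrm E\,U(X^{(i)})+\frac{C_1k-\mathcal H_i}{\gamma_i}.$$

The bounds on $F_0$ and on $F_i-\mathrm E\,U(X^{(i)})$ follow from the lemmas. Write $\gamma=\gamma_i$, $f=f_i$ and $\mathrm{Ent}(f)=\pi^\gamma(f\log f)$. Then $\mathrm{Ent}(f)$ equals $\gamma\,\mathrm E\,U(X^{(i)})-\mathcal H_i$ plus the logarithm of the normalizing constant of $\pi^\gamma$. Since $\gamma_{i+1}\ge\gamma$, reversibility and convexity give

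$$\gamma(F_i-F_{i+1})\ge\mathrm{Ent}(f)-\mathrm{Ent}\Big(\frac1{rk}\sum_aP_{\gamma,a}f\Big)\ge\frac1{rk}\sum_a\big[\mathrm{Ent}(f)-\mathrm{Ent}(P_{\gamma,a}f)\big].$$

For any probability measure $\nu$ and any $f\ge0$,

$$\nu(f\log f)-\nu(f)\log\nu(f)\ge\mathrm{Var}_\nu(\sqrt f).$$

Indeed, by homogeneity we may take $\nu(f)=1$, and then $\nu(f\log f)\ge2-2\nu(\sqrt f)\ge1-\nu(\sqrt f)^2$. Apply this to $\nu=P_{\gamma,a}(x,\cdot)$ and integrate against $\pi^\gamma$, as in [16]. The bracket above is then at least $\mathcal E_{a,i}$. ∎

### 2.2. Bounding the local terms

We write $a\in B$ when coordinate $a$ belongs to a site of $B$.

**Proposition 3.** *If $1\le|B|\le b$ and $\gamma_i\ge2$, then*

$$\mathrm E\,W_B(X^{(i)})\le|B|\Big(\eta+C\,\frac{1+\log\gamma_i}{\gamma_i}\Big)+e^{C\gamma_ib}\sum_{a\in B}\mathcal E_{a,i}.$$

*Proof.* Write $\gamma=\gamma_i$, $g=\sqrt{f_i}$ and $W=W_B$. Let $I=S$ in the finite case and $I=[-M,M]$ in the real case. Let $\Omega$ be the set of configurations whose coordinates in $B$ all lie in $I$.

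We have $W\le\sum_{v\in B}(u_v+\Delta)$. In the real case, Lemma 1 and the Cauchy–Schwarz inequality give

$$\mathrm E\,(W^+\mathbf 1_{\Omega^c})(X^{(i)})\le C|B|(be^{-\theta M})^{1/2}.$$

Choose $M=C(1+\log b)\ge K+1$ so that this is at most $\eta|B|$. In both cases, $u_v\le Cb$ on $I^r$.

Let $\pi_y$ be $\pi^\gamma$ conditioned on $\Omega$ and on the configuration $y$ outside $B$. Since $g^2\le2\pi_y(g)^2+2(g-\pi_y(g))^2$,

$$\pi_y(W^+g^2)\le2\pi_y(W^+)\,\pi_y(g^2)+Cb^2\,\mathrm{Var}_{\pi_y}(g).\tag{5}$$

We bound the two terms in turn.

The density of $\pi_y$ is proportional to $e^{-\gamma W}$. In the real case, $W\ge\sum_{v\in B}|x_v|/K-C|B|$, so $\int e^{-W}\,\mathrm dx_B\le C^{|B|}$. By Assumption 2, $W\le rK|B|/\gamma$ on the cube of half-side $1/\gamma$ about $x_B^*$. Hence

$$\pi_y(W>s)\le(C\gamma)^{r|B|}e^{-(\gamma-1)s},\qquad s\ge0.$$

This also holds in the finite case, because $W$ vanishes at $x^*_B$. Integrating the minimum of this bound and $1$ gives

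$$\pi_y(W^+)\le C|B|(1+\log\gamma)/\gamma.\tag{6}$$

For the second term, let $\mathrm{Var}_a\,g$ be the variance of $g$ when coordinate $a$ is uniform on $I$ and the others are fixed. We use two standard facts. Variances, and integrals of nonnegative functions, change by at most a given factor when the density does. Under a product measure, the variance is at most the sum of the mean variances in the separate factors.

The density of $\pi_y$ is within a factor $e^{\gamma\Delta b}$ of the product over $v\in B$ of the laws proportional to $e^{-\gamma u_v}$ on $I^r$. Apply the product inequality to the latter. In the term belonging to $v$, replace the law of that one site by the uniform law, at a cost $e^{C\gamma b}$. Apply the product inequality to its $r$ coordinates, and then undo both changes of measure. We obtain

$$\mathrm{Var}_{\pi_y}(g)\le e^{C\gamma b}\sum_{a\in B}\pi_y(\mathrm{Var}_a\,g).\tag{7}$$

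It remains to show that

$$\int_\Omega\mathrm{Var}_a\,g\ \mathrm d\pi^\gamma\le e^{C\gamma b}\,\mathcal E_{a,i}.\tag{8}$$

Along a segment of $\Omega$ in direction $a\in B$, the energy varies by at most $Cb$. On this segment, the density of $\pi^\gamma$ is therefore constant up to a factor $e^{C\gamma b}$, and all acceptance probabilities are at least $e^{-C\gamma b}$. This proves (8) for finite $S$.

In the real case, let $q$ be bounded below on $[-\varepsilon_0,\varepsilon_0]$, with $\varepsilon_0\le1$. Write the variance under $P_{\gamma,a}(x,\cdot)$ as a double integral, and keep only pairs of points of $I$ within distance $\varepsilon_0$ of $x_a$. This gives

$$\int_I\mathrm{Var}_{P_{\gamma,a}(x,\cdot)}(g)\,\mathrm dx_a\ge e^{-C\gamma b}\iint_{s,s'\in I,\ |s-s'|\le\varepsilon_0}(g(s)-g(s'))^2\,\mathrm ds\,\mathrm ds'.$$

Divide $I$ into equal intervals of length between $\varepsilon_0/4$ and $\varepsilon_0/2$, and compare the averages of $g$ over successive intervals. This shows that the double integral is at least $cM^{-2}\,\mathrm{Var}_a\,g$, which proves (8).

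Finally, integrate (5) against the law of $y$ under the restriction of $\pi^\gamma$ to $\Omega$. Use (6)–(8) and $\pi^\gamma(g^2)=1$. ∎

### 2.3. The convergence result

**Theorem 1.** *For all $r,K$ and $\eta>0$ there are constants $\gamma_*$ and $C_*$, depending also on $S,q$ and $\Delta$, with the following property. Let $U$ be of class $(r,K)$ on a graph $G$ with degrees at most $\Delta$. Use (1) with a deterministic nondecreasing schedule and $\gamma_0\geq1$. Let $b\ge1$ and $\Gamma\ge\gamma_*$. If at least $k\exp(C_*\Gamma b)$ indices $i<n$ satisfy $\gamma_*\le\gamma_i\le\Gamma$, then*

$$\mathrm E\,U(X^{(n)})-\min U\le k(\psi_G(b)+\eta).$$

*Proof.* By Proposition 2, one of these indices satisfies $F_i-F_{i+1}\le Ce^{-C_*\Gamma b}$, and hence $\sum_a\mathcal E_{a,i}\le Ck\Gamma e^{-C_*\Gamma b}$. Moreover $\mathrm E\,U(X^{(n)})\le F_n\le F_i$. We apply Propositions 1 and 3 at time $i$, noting that $\sum_Bp_B|B|=k$ and that each coordinate has total weight one. For $\gamma_*\geq 2$ this gives

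$$\frac{\mathrm E\,U(X^{(n)})-\min U}k\le\psi_G(b)+\eta+C\,\frac{1+\log\gamma_*}{\gamma_*}+C\Gamma e^{(C-C_*)\Gamma b}.$$

Take $\gamma_*$ and $C_*$ so large that each of the last two terms is at most $\eta$, and replace $\eta$ by $\eta/3$. ∎

## 3. A lower bound for every graph

Fix a graph $G$ with degrees at most $\Delta$, an integer $b\ge1$ and $\eta\in(0,1]$. We construct an energy on which every rule stays about $k\psi_G(b)$ above the minimum. None of the numerical parameters below depends on $G$ or $b$.

### 3.1. An energy under which small droplets shrink

**Lemma 3.** *There are numbers $h_v\in[-\Delta,\Delta]$ such that $\sum_vh_v=k\psi_G(b)$ and*

$$\sum_{v\in B}h_v\le|\partial B|\qquad\text{whenever }|B|\le b.\tag{9}$$

*Proof.* The linear program dual to (2) maximizes $\sum_vh_v$ subject to (9). Take an optimal solution. Singletons give $h_v\le\Delta$. Each $v$ lies in a set $B$ with equality in (9), since otherwise $h_v$ could be increased. Thus $h_v\ge|\partial B|-|\partial(B\setminus\{v\})|\ge-\Delta$. ∎

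**Remark 1.** For the binary energy $B\mapsto|\partial B|-\sum_{v\in B}h_v$, the empty set cannot be improved by changing at most $b$ sites, yet its error is at least $k\psi_G(b)$. Together with Proposition 1, this shows that $\psi_G(b)$ is the worst error per site of local search with moves of size $b$.

This binary energy may have many other traps, whose effect under an arbitrary rule is hard to control. We therefore smooth it. Set

$$\omega:=\frac\eta{3\Delta},\qquad\alpha:=\frac{\eta\omega}{4\Delta},\qquad N:=\lceil\alpha^{-2}\rceil.$$

Let $\rho(s)=s^2/(2\alpha)$ for $|s|\le\alpha$, and $\rho(s)=|s|-\alpha/2$ otherwise. Then $\rho'$ is $\alpha^{-1}$-Lipschitz, $|\rho'|\le1$ and $s\rho'(s)\ge|s|-\alpha$. For heights $z_v\in[0,1]$, define

$$J(z):=\sum_{\text{edges }vv'}\rho(z_v-z_{v'})+\sum_v\big[(\eta-h_v)z_v+3\Delta\min\{z_v,\omega\}\big].$$

Writing $\operatorname{supp}z=\{v:z_v>0\}$, we have

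$$J(1,\dots,1)=-k(\psi_G(b)-2\eta),\qquad J(z)\ge-\Delta|\operatorname{supp}z|.\tag{10}$$

A *droplet* is a connected component of $\operatorname{supp}z$. A site $v\in\operatorname{supp}z$ is *movable* if lowering $z_v$ by any amount up to $\min\{z_v,1/N\}$ does not increase $J$.

**Lemma 4.** *Every droplet $Q$ with $|Q|\le b$ contains at least $\alpha|Q|/2$ movable sites.*

*Proof.* Put

$$d_v:=\sum_{v'\sim v}\rho'(z_v-z_{v'})-h_v+\eta\in[-2\Delta,3\Delta].$$

The derivative of $J$ in $z_v$ is $d_v+3\Delta$ below height $\omega$, and $d_v$ above it. So $v$ is movable if $0<z_v\le\omega$. Lowering $z_v$ by at most $1/N$ changes $d_v$ by at most $\Delta\alpha$, so $v$ is also movable if $d_v\ge\Delta\alpha$.

Let $Q'$ be the set of movable sites of $Q$. The other sites of $Q$ satisfy $z_v>\omega$ and $d_v<\Delta\alpha$. Therefore

$$\sum_{v\in Q}z_vd_v\le\Delta\alpha|Q|+3\Delta|Q'|.\tag{11}$$

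All neighbours of $Q$ outside $Q$ have height zero. Apply (9) to the sets $\{v\in Q:z_v>s\}$ and integrate over $s\in(0,1)$. This gives $\sum_{v\in Q}h_vz_v\le\sum|z_v-z_{v'}|$, where the last sum runs over the at most $\Delta|Q|$ edges meeting $Q$. Summing over the same edges,

$$\sum_{v\in Q}z_vd_v=\sum(z_v-z_{v'})\rho'(z_v-z_{v'})+\sum_{v\in Q}(\eta-h_v)z_v\ge-\Delta\alpha|Q|+\eta\omega(|Q|-|Q'|).$$

Since $\eta\omega=4\Delta\alpha\le\Delta$, comparison with (11) yields $2\Delta\alpha|Q|\le4\Delta|Q'|$. ∎

### 3.2. Realizing the heights by spins

Let $\delta\in(0,\frac14]$, to be chosen later. We define the height $z_v$ and a counter $n_v\in\{0,\dots,N\}$ as functions of $x_v$, with $n_v>0$ exactly when $z_v>0$. An update changes $n_v$ by at most one. We call an increase a *birth* and a decrease a *death*. The construction will have the following properties under every rule.

* **(P1)** Initially the events $\{n_v>0\}$ are independent and have probability at most $\delta$.
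* **(P2)** An update at any site causes a birth with conditional probability at most $\delta$.
* **(P3)** An update at a movable site causes a death with conditional probability at least $1/(4N)$.

*Real spins.* Take $r=N$. Choose $\varepsilon\le1$ with $2N\varepsilon\|q\|_\infty\le\delta$, and $R>1$ with $\int_{|w|\le R-1}q(w)\,\mathrm dw\ge\frac34$. Let $n_v$ count the coordinates of $x_v$ in $(-\varepsilon,\varepsilon)$, and set

$$z_v:=\frac1N\sum_{a\in\{v\}}\Big(1-\frac{|x_a|}\varepsilon\Big)^+,\qquad U(x):=J(z)+\sum_a(|x_a|-R)^++k(NR+\Delta).$$

Properties (P1) and (P2) follow from the choice of $\varepsilon$. At a movable site, a coordinate in $(-\varepsilon,\varepsilon)$ is selected with probability at least $1/N$. The proposed value then has modulus in $[\varepsilon,R]$ with probability at least $\frac12$. This move does not increase $U$, which proves (P3).

*Finite spins.* Fix a symbol $o\in S$ and let $m_v$ count the coordinates of $x_v$ that differ from $o$. Set

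$$n_v:=(N-m_v)^+,\qquad z_v:=n_v/N,\qquad U(x):=J(z)+k\Delta.$$

Take $r\ge N/\delta$ so large that (P1) holds. A birth requires that $m_v\le N$ and that one of these $m_v$ coordinates be selected, which gives (P2). If $n_v>0$, then with probability at least $\frac14$ the proposal replaces an $o$ by another symbol, which gives (P3).

In both cases, after the additive constant is shared equally among the sites, $U$ is of class $(r,K)$ with $r$ and $K$ depending only on $S,q,\Delta,\eta$ and $\delta$. By (10),

$$U(x)-\min U\ge k(\psi_G(b)-2\eta)-\Delta|\operatorname{supp}z(x)|.\tag{12}$$

We must therefore show that the support stays small.

### 3.3. Bounding the space-time clusters

Fix a rule. Perform its steps at the points of an independent Poisson process of rate $k$, so that each site is updated at rate one. Call the resulting process $X$.

We couple $X$ with an auxiliary process $Y$ that has no large droplets. It uses the same initial state, the same update times and coordinates, and the same increments or proposed symbols.

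1. If $X$ and $Y$ agree at the updated site and all its neighbours, then $Y$ copies the decision of $X$.
2. Otherwise $Y$ accepts exactly when its own energy does not increase.
3. At time $0$ and after each update, every droplet of $Y$ with more than $b$ sites is *reset*: its spins are replaced by a fixed spin of height zero.

The process $Y$ accepts every proposal that does not increase its energy, so (P1)–(P3) apply to it. Resets are not counted as deaths. Births have intensity at most $\delta$ at each site. By Lemma 4, we also have the local drift condition

$$\text{total death intensity in }Q\ \ge\ \kappa|Q|\quad\text{for every droplet }Q\text{ of }Y,\qquad\kappa:=\frac\alpha{8N}.\tag{13}$$

Given $\tau>0$ and an integer $t\ge1$, the *cell* $(v,j)$, for $0\le j<t$, is the set $\{v\}\times[j\tau,(j+1)\tau]$. It is adjacent to $(v,j\pm1)$ and to the cells $(v',j)$ with $v'\sim v$. It is *occupied* if $n_v(Y)>0$ at some moment in the cell, including the moment just before a reset. A *cluster* is a connected component of the occupied cells.

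**Proposition 4.** *Let $\zeta\in(0,1)$. If $\tau$ is large enough in terms of $\zeta,\kappa,N$, and $\delta$ is then small enough in terms of $\zeta,\tau$, every nonempty set $\Lambda$ of cells satisfies*

$$\mathrm P(\Lambda\text{ is a union of clusters})\le\zeta^{|\Lambda|}.$$

*Proof.* Let $Z$ be the number of births in $\Lambda$, plus the number of cells $(v,0)\in\Lambda$ with $n_v>0$ initially. Let $D$ be the number of deaths in $\Lambda$, and let $A$ be the integral of the death intensity over $\Lambda$. The exponential supermartingales of counting processes, together with (P1) and (P2), give

$$\mathrm E\,e^{\lambda Z}\le\exp\big(\delta(\tau+1)e^\lambda|\Lambda|\big)\quad(\lambda>0),\qquad\mathrm E\exp\big((1-e^{-1})A-D\big)\le1.\tag{14}$$

Suppose that $\Lambda$ is a union of clusters. Call a maximal time interval on which $n_v>0$ an *active period* of $v$, allowing length zero when a reset is immediate. If such a period meets $\Lambda$, then it lies in $\Lambda$ up to time $\tau t$, and its beginning is counted by $Z$. This has two consequences.

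First, every death in $\Lambda$ removes a unit that was either born in $\Lambda$ or present in $\Lambda$ at time $0$. Hence $D\le NZ$.

Second, a cell of $\Lambda$ that is not active throughout contains an endpoint of an active period. Almost surely no update occurs at a multiple of $\tau$, so there are at most $2Z$ such cells.

At each time, the active sites whose cells belong to $\Lambda$ form a union of droplets. Thus (13) gives $A\ge\kappa\tau(|\Lambda|-2Z)$.

It follows that either $Z\ge|\Lambda|/4$, or else $A\ge\kappa\tau|\Lambda|/2$ and $D\le N|\Lambda|/4$. By (14) and Markov's inequality, these events have probabilities at most

$$\exp\big(|\Lambda|\,[\delta(\tau+1)e^\lambda-\lambda/4]\big)\qquad\text{and}\qquad\exp\big(|\Lambda|(N-\kappa\tau)/4\big).$$

The second is at most $(\zeta/2)^{|\Lambda|}$ for large $\tau$. So is the first, if we take $\lambda$ large and then $\delta$ small. ∎

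### 3.4. The nonconvergence result

**Theorem 2.** *For all $\eta>0$ and $L\ge1$ there are $r$, $K$ and $C_0\geq1$, depending also on $S,q$ and $\Delta$, with the following property. For every graph $G$ with degrees at most $\Delta$ and every integer $b\ge1$, there is an energy $U$ of class $(r,K)$ on $G$ such that every rule satisfies*

$$\mathrm E\min_{i\le kt}U(X^{(i)})-\min U\ge k(\psi_G(b)-\eta)\tag{15}$$

*for each integer $1\le t\le e^{Lb}$, provided that one of the following holds:*

*(a) every connected component of $G$ has at most $e^{Lb}$ sites;*

*(b) $b\ge C_0t$.*

*If $k\le e^{Lb}$ and $t\le e^{Lb}$, then (15) also holds without the expectation, with probability at least $1-e^{-Lb}$.*

*Proof.* We may assume that $\eta\le1$. We may also assume that $k>b$, since otherwise $\psi_G(b)=0$. Put $d:=e(\Delta+2)$. The graph of cells has degree at most $\Delta+2$, so at most $d^s$ connected sets of $s$ cells contain a given cell. Put $\xi:=\eta e^{-L}/3$, and choose $\zeta$ so that

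$$d\sqrt\zeta\le\tfrac12,\qquad2e^L\zeta^{\eta/2}\le\xi,\qquad e^{2L}d\zeta\le\xi.$$

Choose $\tau$ and $\delta$ by Proposition 4, with $e^{1-\tau/2}\le\xi$. Let $U$ be the energy of Subsection 3.2, and set $C_0:=\Delta\tau$.

*The number of steps.* Let $E_1$ be the event that fewer than $kt$ updates occur by time $\tau t$. The Chernoff bound for the Poisson law gives $\mathrm P(E_1)\le e^{kt(1-\tau/2)}\le\xi^b$.

*The support of $Y$.* Let $E_2$ be the event that, for some $j$, at least $\eta k$ cells $(v,j)$ are occupied. For fixed $j$, apply Proposition 4 to each possible union $\Lambda$ of the clusters meeting layer $j$. Attaching every cluster to one of its cells in that layer, we see that

$$\sum_\Lambda\zeta^{|\Lambda|/2}\le\Big(1+\sum_{s\ge1}(d\sqrt\zeta)^s\Big)^k\le2^k.$$

Only sets with $|\Lambda|\ge\eta k$ contribute to $E_2$. Hence $\mathrm P(E_2)\le t\,2^k\zeta^{\eta k/2}\le\xi^k\le\xi^b$.

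*The discrepancy between $X$ and $Y$.* A site that is reset has a cell in a cluster of more than $b$ cells. Thus, for each $v$,

$$\mathrm P(v\text{ is reset by time }\tau t)\le t\sum_{s>b}(d\zeta)^s\le t(d\zeta)^b\le\xi^be^{-Lb}.\tag{16}$$

Let $\mathcal D$ be the set of sites at which $X$ and $Y$ differ at some time up to $\tau t$. A new discrepancy requires either a reset or an update next to an existing discrepancy. So every site of $\mathcal D$ is reached from a reset site $v$ along a path whose later sites are updated in order, after the first reset of $v$.

Conditionally on the past at that reset, the expected number of such paths is at most

$$\sum_{l\ge0}\frac{(\Delta\tau t)^l}{l!}=e^{C_0t}.$$

Under (b), this is at most $e^{Lb}$. Under (a), at most $e^{Lb}$ sites can be reached at all. In both cases (16) gives $\mathrm E|\mathcal D|\le k\xi^b$.

Outside $E_1\cup E_2$, inequality (12) yields

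$$\min_{i\le kt}U(X^{(i)})-\min U\ge k\big(\psi_G(b)-(2+\Delta)\eta\big)-\Delta|\mathcal D|.$$

The left-hand side is always nonnegative, $\psi_G(b)\le\Delta$, and $\mathrm P(E_1\cup E_2)\le\eta$. Taking expectations gives (15) with $(2+3\Delta)\eta$ in place of $\eta$.

If $k\le e^{Lb}$, then (16) gives $\mathrm P(\mathcal D\ne\varnothing)\le\xi^b$. The three exceptional events then have total probability at most $3\xi^b\le e^{-Lb}$. Rescaling $\eta$ completes the proof. ∎

**Remark 2.** The lower bound does not come from computational hardness. For finite $S$, the function $J$ has finitely many ordered heights and interactions convex in the height differences. It can therefore be minimized exactly by one minimum cut computation [11].

**Remark 3.** By a union bound, the last assertion of Theorem 2 holds for $e^{Lb/2}$ runs simultaneously, with probability at least $1-e^{-Lb/2}$. This covers independent restarts. It also covers parallel tempering, since a configuration followed through the exchanges of temperature obeys a rule.

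## 4. The worst-case error

Let $\varphi_G(b)$ be $1/k$ times the least number of edges whose deletion leaves components of at most $b$ sites. The following comparison uses the rounding procedure of [12].

**Lemma 5.** *We have $\varphi_G(b)\le\psi_G(b)\le2\varphi_G(b)$.*

*Proof.* For the second inequality, give weight one to each component left by an optimal deletion. For the first, take optimal weights in (2). Draw independent sets with probabilities proportional to $p_B$, and assign each site to the first set that contains it. An edge $vv'$ is cut with probability $2y_{vv'}/(1+y_{vv'})\le2y_{vv'}$. By (4), the expected number of cut edges is at most $k\psi_G(b)$. ∎

**Theorem 3.** *Let $G_j$ be graphs with $k_j$ sites and degrees at most $\Delta$, and let $t_j\to\infty$ be integers. Set*

$$\mathcal R:=\sup_{r,K}\limsup_j\mathcal R_{r,K}(G_j,t_j),\qquad\Psi:=\lim_{c\downarrow0}\limsup_j\psi_{G_j}(\lceil c\log t_j\rceil).$$

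*(i) We have $\Psi/3\le\mathcal R\le\Psi$. The upper bound holds for the final state of the Metropolis algorithm, with temperatures that depend on neither $U$ nor $(r,K)$.*

*(ii) If $\log k_j=O(\log t_j)$, then $\mathcal R=\Psi$.*

*(iii) We have $\mathcal R=0$ if and only if one can delete $o(k_j)$ edges of $G_j$ so that the largest remaining component has $o(\log t_j)$ sites.*

*Proof.* By a diagonal argument, there are $c_j\to0$ such that $c_j\log t_j\ge1$ for large $j$ and

$$\limsup_j\psi_{G_j}(\lceil c_j\log t_j\rceil)\le\Psi.$$

On $G_j$, use the constant inverse temperature $c_j^{-1/2}$. It tends to infinity, and its product with $\lceil c_j\log t_j\rceil$ is $o(\log t_j)$. For any fixed $r,K$ and $\eta$, Theorem 1 therefore applies for large $j$. This proves the upper bound.

For the lower bounds, fix $c,\eta>0$ and put $b_j=\lceil c\log t_j\rceil$. Under the hypothesis of (ii), some fixed $L$ gives $\max\{k_j,t_j\}\le e^{Lb_j}$ for large $j$. Theorem 2(a) then gives $\mathcal R\ge\limsup_j\psi_{G_j}(b_j)-\eta$. Letting $\eta$ and $c$ tend to zero proves (ii).

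In general, take $L=\max\{1,2/c\}$, and let $r,K,C_0$ be given by Theorem 2. For large $j$ we have $t_j^2\ge C_0t_j$, so part (b) gives

$$\mathcal R_{r,K}(G_j,t_j)\ge\psi_{G_j}(t_j^2)-\eta.\tag{17}$$

By Lemma 5, we can delete at most $k_j\psi_{G_j}(t_j^2)$ edges to obtain a graph $G_j'$ whose components have at most $t_j^2\le e^{Lb_j}$ sites. Deleting one edge lowers the sum in (2) by at most $2$. An energy on $G_j'$ is also an energy on $G_j$, with zero interactions on the deleted edges. Part (a) therefore gives

$$\mathcal R_{r,K}(G_j,t_j)\ge\psi_{G_j}(b_j)-2\psi_{G_j}(t_j^2)-\eta.\tag{18}$$

Adding twice (17) to (18) yields $\mathcal R_{r,K}(G_j,t_j)\ge\psi_{G_j}(b_j)/3-\eta$, which completes (i). Part (iii) follows from (i), Lemma 5 and the diagonal argument above. ∎

Now let $\mathcal G$ be a class of graphs with degrees at most $\Delta$. It is *hyperfinite* [6] if $\sup_{G\in\mathcal G}\varphi_G(b)\to0$ as $b\to\infty$. We call annealing a *linear time approximation scheme* on $\mathcal G$ if, for all $r,K$ and $\eta>0$, some fixed $t$ gives $\mathcal R_{r,K}(G,t)\le\eta$ for every $G\in\mathcal G$. It is a *polynomial time approximation scheme* if the same holds with $t=(2k)^\ell$ for some fixed integer $\ell$.

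**Corollary 1.** (Linear time.) *We have*

$$\sup_{r,K}\ \lim_{t\to\infty}\ \sup_{G\in\mathcal G}\mathcal R_{r,K}(G,t)=\lim_{b\to\infty}\ \sup_{G\in\mathcal G}\psi_G(b).$$

*The upper bound holds for the final state under every schedule $\gamma_i=\gamma(i/k)$ such that $\gamma\ge1$ is nondecreasing, $\gamma(t)\to\infty$ and $\gamma(t)=o(\log t)$. In particular, annealing is a linear time approximation scheme on $\mathcal G$ if and only if $\mathcal G$ is hyperfinite.*

*Proof.* Fix $b$. For large $t$, the indices $kt/2\le i<kt$ satisfy the hypothesis of Theorem 1 with $\Gamma=\gamma(t)$, uniformly in $k$. This gives the upper bound. For the lower bound, use Theorem 2(b) with $L=1$ and $b=\lceil C_0t\rceil$; the class $(r,K)$ does not depend on $t$. The last assertion follows from Lemma 5. ∎

**Corollary 2.** (Polynomial time.) *We have*

$$\sup_{r,K}\ \lim_{\ell\to\infty}\ \sup_{G\in\mathcal G}\mathcal R_{r,K}(G,(2k)^\ell)=\lim_{\ell\to\infty}\ \sup_{G\in\mathcal G}\psi_G(\lceil\ell\log2k\rceil).$$

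*In particular, annealing is a polynomial time approximation scheme on $\mathcal G$ if and only if, for every $\eta>0$, there is $C$ such that each $G\in\mathcal G$ can be cut into components of at most $C\log2k$ sites by deleting at most $\eta k$ edges.*

*Proof.* Put $b=\lceil\ell\log2k\rceil$. At the constant inverse temperature $\gamma_*$, the number of steps required by Theorem 1 is bounded by a fixed power of $2k$. This gives the upper bound. Since $k\le(2k)^\ell\le e^b$, Theorem 2(a) with $L=1$ gives the lower bound, with $(r,K)$ independent of $\ell$. Lemma 5 gives the last assertion. ∎

We do not know the best constant that can replace $1/3$ in Theorem 3(i).

## 5. Examples

**Example 1.** (Signals and images.) Paths and boxes of $\mathbb Z^d$ form hyperfinite classes. So do planar graphs of bounded degree [13]. On these classes Corollary 1 applies with, for instance, $\gamma_i=\sqrt{\log(e+i/k)}$. For every class $(r,K)$, the mean error per site after $kt$ steps tends to zero as $t\to\infty$, uniformly in the size of the graph.

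**Example 2.** (Vertex-transitive graphs.) Let $\iota_G(b):=\min_{1\le|B|\le b}|\partial B|/|B|$. Since $\sum_Bp_B|B|=k$ in (2), we always have $\psi_G\ge\iota_G$. If $G$ is vertex-transitive, equal weights on the images of an optimal set under the automorphisms show that $\psi_G=\iota_G$. Formula (3) then involves the ordinary isoperimetric profile.

**Example 3.** (Expanders.) Suppose that $k\geq4$ and $\iota_G(\lfloor k/2\rfloor)\ge\iota>0$. Apply Theorem 2 with $L=1$, $b=\lfloor k/2\rfloor$ and $\eta=\iota/2$. On every such graph there is an energy, of a class independent of $k$, for which all rules keep an error per site of at least $\iota/2$ for an exponentially long time. Disjoint unions of such expanders, each with about $\log k$ sites, separate Corollaries 1 and 2. On these graphs annealing is a polynomial time approximation scheme, but not a linear time one.

**Example 4.** (Large girth.) Let $G_j$ be $\Delta$-regular, with $\Delta\ge3$, $k_j\to\infty$ and girth at least $c\log k_j$. A graph of girth $g$ and average degree $\bar d\ge2$ has at least $(\bar d-1)^{g/2-1}$ vertices [1]. Sets of $k_j^{o(1)}$ sites therefore induce average degree at most $2+o(1)$, and satisfy $|\partial B|\ge(\Delta-2-o(1))|B|$.

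Conversely, for fixed $m$ and large $j$, a spanning forest can be cut into connected pieces with between $m$ and $(\Delta+1)m$ sites. Each piece satisfies $|\partial B|\le(\Delta-2)|B|+2$. Theorem 3(ii) now gives

$$\mathcal R=\Delta-2\qquad\text{whenever }k_j^{c}\le t_j\le\exp\big(k_j^{o(1)}\big).$$

By comparison, minimizing each $u_v$ separately gives an error per site of at most $\Delta/2$. For $\Delta\ge5$, optimally tuned polynomial time annealing is thus worse, in the worst case, than ignoring the interactions altogether.
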